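\documentclass[11pt]{article}
\usepackage[reqno]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\e}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Proof}{\noindent{\bf Proof: }}

\theoremstyle{definition} \newtheorem{prob}{Problem}[section]
\theoremstyle{remark}     \newtheorem{rem}{Remark}[section]
\theoremstyle{plain}      \newtheorem{thm}{Theorem}[section]
\theoremstyle{plain}      \newtheorem{pro}{Proposition}[section]

\begin{document}

\title{A maximum principle for Markov-modulated SDEs of mean-field type with convex directional volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}
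\maketitle

\begin{abstract}
We study sufficient maximum principles for stochastic differential equations (SDEs) of mean-field type modulated by a finite-state Markov chain. We replace convexity of the Hamiltonian by convexity of the directional volatilities $|\sigma^*e|$, $e\in\R^n$. The diffusion coefficient $\sigma$ may be nonlinear, degenerate, controlled and dependent on the law. Suppose that the drift is affine, the costs are convex, the running cost is strongly convex in the control, and the costs and $\sigma\sigma^*$ have Lipschitz derivatives. Then a control is optimal, in the weak formulation, if and only if it satisfies the first-order condition and $\sigma^*q$ is symmetric nonnegative, where $q$ is the Brownian integrand of the adjoint equation. Under one more condition, which holds when $\sigma$ is affine in the control or is scalar and nonnegative, a control is optimal if and only if it minimizes the usual Hamiltonian, which need not be convex. For systems $dx=(\beta(x,\alpha)+u)dt+\sigma(x,\alpha)dw$ with unconstrained control the hypothesis on the dynamics is sharp: the maximum principle is sufficient for all such costs, horizons and initial data exactly when $\beta$ is affine and the directional volatilities are convex.

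\vspace{2mm}
\noindent\emph{Keywords:} Mean-field type SDEs, Markov-modulated, stochastic maximum principle, sufficient conditions, nonlinear volatility, convex order
\end{abstract}

\section{Introduction}

Control problems of mean-field type, whose coefficients depend on the law of the state, are often solved by the stochastic maximum principle; see \citet{AD}, \citet{BDL} and \citet{CD}. The principle produces candidates, and a sufficiency theorem is needed to conclude that a candidate is optimal. For diffusions modulated by a Markov chain, such theorems are due to \citet{Don} and \citet{ZES}. \citet[Theorem 3.1]{Tai} stated one for scalar Markov-modulated SDEs of mean-field type. Later maximum principles cover jumps \citep{ZSX}, conditional mean fields \citep{NNY} and path dependence \citep{HMP}.

Sufficiency in this literature rests on convexity of the Hamiltonian $H=h+p\cdot b+q\cdot\sigma$, or of its minimum over the control. If $H$ is to be convex for all $(p,q)$, then $b$ and $\sigma$ must be affine, as noted for instance by \citet{FH}. Affine diffusion is also the setting of the global solvability results of \citet{CD} and \citet{BHTY}. If convexity is required only along the adjoint processes, a nonlinear $\sigma$ calls for information on the unknown process $q$, and the condition can fail even at the optimum (Remark~\ref{rem:choi}).

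This paper aims to remove that restriction on $\sigma$. The cost of a control does not change when the Brownian motion feeding it is rotated. This allows us to replace $q\cdot\sigma$, in the usual convexity inequality, by the larger trace norm of $\sigma^*q$ (Theorem~\ref{thm:support}). The result contains the theorem of \citet{Tai}, once a sign condition missing there is added (Remark~\ref{rem:tai}).

Our main result, Theorem~\ref{thm:main}, concerns affine drift, convex costs and convex directional volatilities $|\sigma^*e|$. Part (a) says that a control is optimal if it satisfies the first-order condition and $\sigma^*q$ is symmetric nonnegative. Part (b) needs no information on $q$: every control that minimizes $H$ is optimal. It assumes in addition strong convexity of the cost in the control, second-order regularity, and a condition (A.6) on how the control enters $\sigma$. Neither part requires nondegeneracy, a short horizon or a weak interaction. Under the strong convexity and regularity assumptions, and under (A.6) for part (b), these optimality conditions are also necessary (Theorem~\ref{thm:nec}). Finally, for time-homogeneous systems with additive unconstrained control and coefficients independent of the law, our hypothesis on the dynamics cannot be weakened (Theorem~\ref{thm:sharp}).

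Propagation of convexity by diffusions is a well-studied subject. See \citet{JT} and \citet{LM} for parabolic equations, \citet{LP} for McKean--Vlasov equations, and \citet{PY} for a control problem in discrete time. From the last two papers we take the use of the Euler scheme and of convex ordering of its increments. \citet{JP} showed that an inequality between directional standard deviations is necessary for a Gaussian law to be dominated in convex order by a Gaussian mixture, and that a suitable Gaussian coupling is sufficient. \citet{Gue} proved that the inequality is sufficient for mixtures of two laws. Proposition~\ref{pro:gauss} is the coupling form of this fact, and we do not claim it as new. Couplings of SDEs through correlated Brownian motions are optimized in \citet{BT}. To our knowledge, these ideas have not been applied to the sufficiency of the maximum principle. The main difficulty is that a solution of the maximum principle is not known in advance to be related to the value function.

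The paper has the following plan. Section~\ref{sec:form} formulates the problem and states the properties of its Euler scheme. Section~\ref{sec:suff} proves the sufficient conditions. Section~\ref{sec:nec} gives the converse results, and Section~\ref{sec:conc} lists what remains open. The proofs for Sections~\ref{sec:form} and~\ref{sec:nec} are in two appendices.

\section{Problem formulation}\label{sec:form}

Fix a horizon $T>0$. We use the following notation:
\begin{center}
\begin{tabular}{l@{\;:\quad}l}
$A^*$, $A\cdot B$, $|A|$ & the transpose, the product $\tr(A^*B)$ and its norm;\\
$|A|_1$ & the trace norm $\tr\big((A^*A)^{1/2}\big)$;\\
$A^+$, $A^-$ & the positive and negative parts of a symmetric matrix;\\
$\|X\|$ & the norm $(\e|X|^2)^{1/2}$;\\
$X\sim Y$ & equality in law;\\
$\U$ & the action space, a nonempty closed convex subset of $\R^l$;\\
$C$ & a constant whose value may vary.
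\end{tabular}
\end{center}
Symmetric matrices are ordered as quadratic forms. For $n\times m$ matrices $\sigma$ and $q$, the polar decomposition gives
\begin{equation}\label{polar}
|\sigma^*q|_1=\tr\big((q^*\sigma\sigma^*q)^{1/2}\big)=\max_{O\text{ orthogonal}}q\cdot(\sigma O)\le|\sigma||q|.
\end{equation}
The maximizer can be chosen as a Borel function of $(\sigma,q)$. Moreover, $|\sigma^*q|_1=q\cdot\sigma$ if and only if $\sigma^*q$ is symmetric nonnegative.

\subsection{The Markov-modulated model}

Let $\Lambda$ be a generator on $\mathbb S=\{1,\dots,d\}$. A \emph{basis} is a probability space with a filtration $(\F_t)$ satisfying the usual conditions, which carries the following objects. The initial state $x(0)\in\R^n$ is $\F_0$-measurable and has a prescribed square integrable law. The processes $w$ and $\alpha$ are adapted, with $w_0=0$ and $\alpha_0=i_0$. Given $\F_s$, the process $(w_t-w_s)_{t\ge s}$ is an $m$-dimensional Brownian motion, and $(\alpha_t)_{t\ge s}$ is an independent Markov chain with generator $\Lambda$ started at $\alpha_s$.

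An \emph{enlargement} of a basis is obtained by adjoining independent random variables to $\F_0$. It is again a basis, and we enlarge freely. We use the transfer theorem \citep[Theorem 6.10]{Kal}: for random elements of Polish spaces, if $X'\sim X$ and $Y$ is defined together with $X$, then some function $Y'$ of $X'$ and an independent uniform variable satisfies $(X',Y')\sim(X,Y)$.

A \emph{grid} is given by $t_k=k\delta$ and $I_k=(t_k,t_{k+1}]$, where $\delta=T/N\le1$ and $N$ is a power of $2$. For a square integrable predictable process $f$, put
\[
\bar f_t=\frac1\delta\,\e\Big[\int_{I_k}f_s\,ds\,\Big|\,\F_{t_k}\Big],\qquad t\in I_k.
\]
This is the orthogonal projection on adapted step processes, so $\e\int_0^T|f-\bar f|^2dt\to0$ as $\delta\to0$.

\subsection{The control problem of mean-field type}

The coefficients $b$, $\sigma$ and $h$ take values in $\R^n$, $\R^{n\times m}$ and $\R$. They are Borel functions of $(t,x,\mu,v,i)$, where $\mu$ is a square integrable law on $\R^n$, $v\in\U$ and $i\in\mathbb S$. The terminal cost $g$ is a real function of $(x,\mu,i)$. We put $a=\sigma\sigma^*$.

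Following Lions, we regard the coefficients as functions of $\bx=(x,X)$ in the Hilbert space $\mathbb H=\R^n\times L^2([0,1];\R^n)$, with $\mu$ the law of $X$. For a square integrable random vector $X$, the bold letter $\bX$ denotes the random element $(X(\omega),\tilde X)$ of $\mathbb H$, where $\tilde X\sim X$. When several vectors occur together, their copies are given the same joint law. Thus $\e|\bX|^2=2\|X\|^2$.

\begin{prob}\label{prob}
Minimize
\[
J(u)=\e\Big[\int_0^Th(t,\bx_t,u_t,\alpha_t)\,dt+g(\bx_T,\alpha_T)\Big]
\]
subject to
\[
dx_t=b(t,\bx_t,u_t,\alpha_{t-})\,dt+\sigma(t,\bx_t,u_t,\alpha_{t-})\,dw_t,\qquad x_0=x(0),
\]
over all \emph{admissible} controls, that is, all predictable $\U$-valued processes on any basis with $\e\int_0^T|u_t|^2dt<\infty$.
\end{prob}

This is the weak formulation. An optimal control is in particular optimal on its own basis, so our sufficient conditions apply to the natural filtration as well. We write $J_s(X,u)$ for the cost on $[s,T]$ when the state starts from an $\F_s$-measurable $X$ at time $s$. Inside integrals we do not distinguish $\alpha_{t-}$ from $\alpha_t$.

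The following assumption is in force throughout. All constants in our assumptions are uniform in $(t,i)$.
\begin{description}
\item[(A.1)] The coefficients are continuously Fr\'echet differentiable in $(\bx,v)$, and their derivatives, including the Lions derivatives $\partial_\mu$, have jointly Borel versions. The derivatives of $b$ and $\sigma$ are bounded, and those of $h$ and $g$ have at most linear growth. For some $v_0\in\U$, the values of $b,\sigma,h$ at $(\bx,v)=(0,v_0)$ are bounded.
\end{description}
Under (A.1) the state equation has a unique strong solution, and $J_s(X,u)$ is Lipschitz on $L^2$-bounded sets of $(X,u)$, uniformly in $s$. The model of \citet{Tai} is the scalar case with drift $b(t,x,\e\psi(X),v)r(i)$, diffusion $\sigma(t,x,\e\phi(X),v)r(i)$ and costs of the same form.

\subsection{The Euler scheme and propagation of convexity}

The next assumptions are imposed only where stated.
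\begin{description}
\item[(A.2)] $b$ is affine in $(\bx,v)$, and $|\sigma^*e|$ is convex in $(\bx,v)$ for every $e\in\R^n$.
\item[(A.3)] $h$ is convex in $(\bx,v)$, and $g$ is convex in $\bx$.
\item[(A.4)] $h-c|v|^2$ is convex in $v$ for some $c>0$. The derivatives of $h$ and $g$ are Lipschitz in $(\bx,v)$.
\item[(A.5)] For every $\rho$ there is $C_\rho$ such that, whenever $\|X\|,\|X'\|\le\rho$,
\[
|a_{\bx}(t,\bx,v,i)-a_{\bx}(t,\bx',v',i)|\le C_\rho\big(|x-x'|+|v-v'|+(1+|x|)\|X-X'\|\big).
\]
\end{description}
The condition on $\sigma$ in (A.2) is used through the following fact; see \citet{JP} and \citet{Gue}.

\begin{pro}\label{pro:gauss}
Let $0<\theta<1$, and let $\Sigma_0,\Sigma_1,\Sigma$ be symmetric nonnegative $n\times n$ matrices with
\[
\sqrt{e^*\Sigma e}\le(1-\theta)\sqrt{e^*\Sigma_0e}+\theta\sqrt{e^*\Sigma_1e}\qquad\text{for all }e\in\R^n.
\]
Then there are $n\times2n$ matrices $P_0,P_1$, Borel functions of $(\Sigma_0,\Sigma_1,\Sigma)$, such that $P_jP_j^*=\Sigma_j$ and $\Sigma\le P_\theta P_\theta^*$, where $P_\theta=(1-\theta)P_0+\theta P_1$.
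\end{pro}

Fix a grid. A \emph{grid control} is an admissible control $v$ such that $v_t$ is $\F_{t_k}$-measurable for $t\in I_k$. For an $\F_{t_k}$-measurable square integrable $X_k$, put
\begin{equation}\label{euler}
X_{k+1}=X_k+\int_{I_k}b(t,\bX_k,v_t,\alpha_{t_k})\,dt+\int_{I_k}\sigma(t,\bX_k,v_t,\alpha_{t_k})\,dw_t.
\end{equation}
Define $V_N(X)=\e g(\bX,\alpha_T)$ and
\begin{equation}\label{dp}
V_k(X_k)=\inf_v\Big\{\e\int_{I_k}h(t,\bX_k,v_t,\alpha_{t_k})\,dt+V_{k+1}(X_{k+1})\Big\},
\end{equation}
where $v$ runs over grid controls on enlargements of the basis. The law of $(X_k,\alpha_{t_k},v|_{I_k})$ determines that of $(X_{k+1},\alpha_{t_{k+1}})$. Hence, by transfer and induction, $V_k(X)$ depends only on the law of $(X,\alpha_{t_k})$.

\begin{pro}\label{pro:V}
Assume (A.1)--(A.5). Each $V_k$ is finite and convex. For every $\rho$ there is $L_\rho$, independent of $k$ and $\delta$, with the following properties.
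\begin{enumerate}
\item[(a)] If $\|X_k\|\le\rho$ and $v$ attains the infimum in \eqref{dp} within $\delta$, then $\e\int_{I_k}|v_t|^2dt\le L_\rho$.
\item[(b)] If $\|X\|,\|\xi\|\le\rho$, then $\frac12V_k(X+\xi)+\frac12V_k(X-\xi)\le V_k(X)+L_\rho\|\xi\|^2$.
\item[(c)] If $Y,S^0_t,S^1_t$ are $\F_{t_k}$-measurable and $\|Y\|^2+\e\int_{I_k}(|S^0|^2+|S^1|^2)dt\le\rho$, then
\[
V_{k+1}\Big(Y+\int_{I_k}S^1dw\Big)-V_{k+1}\Big(Y+\int_{I_k}S^0dw\Big)
\le L_\rho\,\e\tr\Big[\Big(\int_{I_k}(S^1S^{1*}-S^0S^{0*})dt\Big)^+\Big].
\]
\end{enumerate}
\end{pro}

\begin{pro}\label{pro:conv}
Assume (A.1)--(A.5). For every admissible $u$ and every $\rho$,
\[
\lim_{\delta\to0}\ \max_k\sup_{\|X\|\le\rho}\big(V_k(X)-J_{t_k}(X,u)\big)^+=0.
\]
If $u$ is optimal and $x$ is its state, then $\max_k|V_k(x_{t_k})-J_{t_k}(x_{t_k},u)|\to0$.
\end{pro}

The three propositions are proved in Appendix 1.

\section{Sufficient conditions for optimality}\label{sec:suff}

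We define two Hamiltonians, in which $h,b,\sigma$ are evaluated at $(t,\bx,v,i)$:
\[
H(t,\bx,v,i,p,q)=h+p\cdot b+q\cdot\sigma,\qquad
H^\sharp(t,\bx,v,i,p,q)=h+p\cdot b+|\sigma^*q|_1.
\]
By \eqref{polar}, $H^\sharp\ge H$. Let $\hat u$ be admissible, with state $\hat x$. A hat on a function denotes its value along $(t,\hat\bx_t,\hat u_t,\alpha_t,\hat p_t,\hat q_t)$. The adjoint equation is
\begin{equation}\label{adj}
\left\{\begin{array}{l}
d\hat p_t=-D_t\,dt+\hat q_t\,dw_t+dM_t,\qquad D_t=\hat H_x(t)+\tilde\e\big[\partial_\mu\tilde H(t)(\hat x_t)\big],\\[1mm]
\hat p_T=\hat g_x+\tilde\e\big[\partial_\mu\tilde g(\hat x_T)\big].
\end{array}\right.
\end{equation}
Here tildes refer to an independent copy of the processes, and $M$ is a square integrable martingale, null at $0$ and orthogonal to $w$. In the natural filtration, $M$ is an integral against the compensated jumps of $\alpha$. The equation is linear and Lipschitz in $L^2$, so the usual contraction argument gives a unique square integrable solution \citep[see][Section 5.1]{EPQ}. This solution is unchanged by enlargement.

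We recall three standard identities, whose proofs are not affected by $\alpha$ or $M$ \citep[see][Section 4]{CD}. By Fubini's theorem, every square integrable $\xi$ satisfies
\begin{equation}\label{fub}
\e[D_t\cdot\xi]=\e[\hat H_{\bx}(t)\bxi],\qquad\e[\hat p_T\cdot\xi]=\e[\hat g_{\bx}\bxi].
\end{equation}
If $d\zeta_t=f_t\,dt+S_t\,dw_t$ with square integrable data, It\^o's formula gives
\begin{equation}\label{dual}
\e[\hat p_{s'}\cdot\zeta_{s'}-\hat p_s\cdot\zeta_s]=\e\int_s^{s'}(\hat p_t\cdot f_t+\hat q_t\cdot S_t-D_t\cdot\zeta_t)\,dt.
\end{equation}
Applied to the linearized state equation, this yields, for $\F_s$-measurable $\xi$ and $\eps\downarrow0$,
\begin{equation}\label{var}
J_s\big(\hat x_s+\eps\xi,\hat u+\eps(u-\hat u)\big)
=J_s(\hat x_s,\hat u)+\eps\,\e\Big[\hat p_s\cdot\xi+\int_s^T\hat H_v\cdot(u-\hat u)\,dt\Big]+o(\eps).
\end{equation}

\begin{thm}\label{thm:support}
Assume (A.1). Suppose that for almost every $t$, and for all square integrable random vectors $X\in\R^n$ and $v\in\U$ on enlargements of the basis,
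\begin{align}
\e\big[H^\sharp(t,\bX,v,\alpha_t,\hat p_t,\hat q_t)-\hat H(t)-D_t\cdot(X-\hat x_t)\big]&\ge0,\label{supH}\\
\e\big[g(\bX,\alpha_T)-\hat g-\hat p_T\cdot(X-\hat x_T)\big]&\ge0.\label{supg}
\end{align}
Then $\hat u$ is optimal for Problem~\ref{prob}.
\end{thm}

\Proof By continuity of $J$, it suffices to compare $\hat u$ with an adapted step control $u$. Transfer the values of $u$ one after another, each together with $x(0)$, the past of $(w,\alpha)$ and the earlier values. By the definition of a basis, this preserves the law of $(x(0),w,\alpha,u)$. We may therefore assume that $u$ lives on the basis of $\hat u$, enlarged by a variable $\vartheta$, and is a nonanticipating functional of $(\vartheta,x(0),w,\alpha)$. The same then holds for its state $x$, for $\sigma_t=\sigma(t,\bx_t,u_t,\alpha_{t-})$, and for the step approximation $\bar\sigma$ on any grid. Let $\bar q$ be the step approximation of $\hat q$.

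We construct a process $w'$, and use a prime for the value of a functional when $w$ is replaced by $w'$. Put $w'_0=0$. If $w'$ is known on $[0,t_k]$, then $\bar\sigma'$ is known on $I_k$. Choose an $\F_{t_k}$-measurable orthogonal matrix $O$ with
\[
\bar q\cdot(\bar\sigma'O)=|\bar\sigma'^*\bar q|_1\quad\text{on }I_k,
\]
and set $dw'=O\,dw$ on $I_k$. Then $(\vartheta,x(0),w',\alpha)\sim(\vartheta,x(0),w,\alpha)$. Hence $J(u')=J(u)$, and $dx'=b'dt+\sigma'O\,dw$. By \eqref{supg}, \eqref{dual} and \eqref{supH},
\begin{align*}
J(u)-J(\hat u)&\ge\e\int_0^T\big[h'+\hat p\cdot b'+\hat q\cdot(\sigma'O)-\hat H-D\cdot(x'-\hat x)\big]dt\\
&\ge-\e\int_0^T\big[|\sigma'^*\hat q|_1-\hat q\cdot(\sigma'O)\big]dt\\
&\ge-2\,\e\int_0^T\big[|\sigma'-\bar\sigma'||\hat q|+|\bar\sigma'||\hat q-\bar q|\big]dt.
\end{align*}
Since $(\sigma',\bar\sigma')\sim(\sigma,\bar\sigma)$, the Cauchy--Schwarz inequality shows that the last term tends to $0$ with $\delta$. \qed

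\begin{rem}\label{rem:tai}
The classical argument proves \eqref{supH} with the smaller function $H$ in place of $H^\sharp$. In \citet{Tai} it starts from convexity of $H$ in $(x,y,v)$, where $y$ stands for the expected values, from convexity of $\psi$ and $\phi$, and from $b_y,\sigma_y\ge0$. The signs actually needed are
\[
\e[\hat b_y\,r(\alpha_t)\hat p_t]\ge0,\qquad\e[\hat\sigma_y\,r(\alpha_t)\hat q_t]\ge0,
\]
unless $\psi$, respectively $\phi$, is affine. With these added, that theorem is a special case of Theorem~\ref{thm:support}.

Without them it fails. Take $r=1$, $\sigma=0$, $x(0)=0$, $\U=[-1,1]$ and
\[
b=\e\psi(X)+v,\qquad\psi(x)=\sqrt{1+x^2}-1,\qquad h=v+\tfrac12v^2,\qquad g=-x.
\]
The control $\hat u=0$ has $\hat x=0$, $\hat p=-1$ and $J(\hat u)=0$, and it minimizes $H$. But $u=1$ has $x_t\ge t$, so $J(u)=\int_0^T(\frac12-\psi(x_t))dt\le T(3-T)/2$, which is negative for $T>3$.
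\end{rem}

We turn to hypotheses that can be read off the coefficients. Consider three conditions on $\hat u$, each required to hold $dt\otimes d\mathbb P$-almost everywhere:
\begin{align}
&\hat H_v(t)\cdot(v-\hat u_t)\ge0\quad\text{for all }v\in\U,\label{stat}\\
&\hat\sigma(t)^*\hat q_t\text{ is symmetric nonnegative},\label{align}\\
&\hat H(t)=\inf_{v\in\U}H(t,\hat\bx_t,v,\alpha_t,\hat p_t,\hat q_t).\label{min}
\end{align}
Condition \eqref{min} is the one used by \citet{Tai}, and it implies \eqref{stat}. To dispense with \eqref{align}, we need one more assumption.
\begin{description}
\item[(A.6)] For all $t,\bx,i$, all $e\in\R^n$ and all $v'\in\U$, the function
$v\mapsto e^*\sigma(t,\bx,v,i)\,\sigma(t,\bx,v',i)^*e$ is convex on $\U$.
\end{description}
This concerns only the dependence on the control. It holds if $\sigma$ is uncontrolled or affine in $v$. It follows from (A.2) if $\sigma$ is scalar and nonnegative.

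\begin{thm}\label{thm:main}
Let $\hat u$ be admissible.
\begin{enumerate}
\item[(a)] Under (A.1)--(A.3), if \eqref{stat} and \eqref{align} hold, then $\hat u$ is optimal for Problem~\ref{prob}.
\item[(b)] Under (A.1)--(A.6), if \eqref{min} holds, then $\hat u$ is optimal for Problem~\ref{prob}.
\end{enumerate}
\end{thm}

\Proof In pointwise computations we omit the arguments $t,\alpha_t,\hat p_t,\hat q_t$.

(a) Write $z=(\bx,v)$ and $z_\theta=(1-\theta)z_0+\theta z_1$. By (A.2), Proposition~\ref{pro:gauss} applies to $a(z_0)$, $a(z_1)$ and $a(z_\theta)$. The trace of the square root is monotone, so
\[
|\sigma(z_\theta)^*q|_1\le|P_\theta^*q|_1\le(1-\theta)|\sigma(z_0)^*q|_1+\theta|\sigma(z_1)^*q|_1.
\]
Thus $H^\sharp$ is convex in $z$. It dominates $H$, and by \eqref{align} the two agree at $\hat z$. Therefore
\[
H^\sharp(z)-\hat H\ge\lim_{\theta\downarrow0}\frac{H(\hat z+\theta(z-\hat z))-\hat H}{\theta}
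=\hat H_{\bx}(\bx-\hat\bx)+\hat H_v\cdot(v-\hat u).
\]
With \eqref{stat} and \eqref{fub}, this gives \eqref{supH}. Convexity of $g$ gives \eqref{supg}, and Theorem~\ref{thm:support} applies.

(b) We show by backward induction that the affine function determined by the remaining cost of $\hat u$ and by $\hat p_{t_k}$ lies below $V_k$, up to a quadratic term and a vanishing error. Constants $C$ may depend on $\hat u$, but not on $k$, $\delta$, or the parameters $\eps,K\in(0,1]$ chosen below. Constants $C_\eps$ may also depend on $\eps$.

\emph{Step 1: a partly linearized diffusion coefficient.} Fix $(t,\omega)$ at which \eqref{min} holds. For $\bxi\in\mathbb H$ and $v\in\U$, put
\[
\Delta=v-\hat u,\qquad\sigma^v=\sigma(\hat\bx,v),\qquad R=\sigma^v-\hat\sigma-\hat\sigma_v\Delta,\qquad B=\hat\sigma_{\bx}\bxi,
\]
and define $S=\sigma^v-\eps R+B$. By (A.1), $|R|\le C|\Delta|$ and $|B|\le C|\bxi|$, so
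\begin{equation}\label{S1}
|S-\hat\sigma|\le C(|\Delta|+|\bxi|).
\end{equation}
We claim that
\begin{gather}
h(\hat\bx+\bxi,v)+\hat p\cdot b(\hat\bx+\bxi,v)+\hat q\cdot S-\hat H-\hat H_{\bx}\bxi\ge\eps c|\Delta|^2-C|\Delta||\bxi|,\label{S2}\\
SS^*\le a(\hat\bx+\bxi,v)+C\big(\eps^2|\Delta|^2+|\Delta||\bxi|+|\bxi|^2\big)I.\label{S3}
\end{gather}
Since $b$ is affine, the left side of \eqref{S2} equals
\[
\big[h(\hat\bx+\bxi,v)-h(\hat\bx,v)-\hat h_{\bx}\bxi\big]+(1-\eps)\big[H(\hat\bx,v)-\hat H\big]
+\eps\big[\hat H_v\cdot\Delta+h(\hat\bx,v)-\hat h-\hat h_v\cdot\Delta\big].
\]
By (A.3) and (A.4), the first bracket is at least $(h_{\bx}(\hat\bx,v)-\hat h_{\bx})\bxi\ge-C|\Delta||\bxi|$. The second is nonnegative by \eqref{min}. The third is at least $c|\Delta|^2$ by \eqref{stat} and (A.4). This proves \eqref{S2}.

For \eqref{S3}, expand
\[
SS^*=a(\hat\bx,v)-\eps(R\sigma^{v*}+\sigma^vR^*)+(B\sigma^{v*}+\sigma^vB^*)+(B-\eps R)(B-\eps R)^*.
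\]
Assumption (A.6) with $v'=v$ gives $R\sigma^{v*}+\sigma^vR^*\ge0$. Since $|\sigma^v-\hat\sigma|\le C|\Delta|$, and by (A.5),
\[
B\sigma^{v*}+\sigma^vB^*=\hat a_{\bx}\bxi+O(|\Delta||\bxi|)=a_{\bx}(\hat\bx,v)\bxi+O(|\Delta||\bxi|).
\]
Finally, $e^*ae=|\sigma^*e|^2$ is convex, so $a(\hat\bx,v)+a_{\bx}(\hat\bx,v)\bxi\le a(\hat\bx+\bxi,v)$. This proves \eqref{S3}.

\emph{Step 2: one step of the grid.} For square integrable $\F_{t_k}$-measurable $\xi$ on enlargements of the basis, define
\[
\Psi_k(\xi)=J_{t_k}(\hat x_{t_k},\hat u)+\e[\hat p_{t_k}\cdot\xi]-K\|\xi\|^2-V_k(\hat x_{t_k}+\xi),\qquad
G_k=\sup_\xi\Psi_k(\xi)^+.
\]
We claim that there are $K,C_*>0$ such that, for all small $\delta$,
\begin{equation}\label{step}
\Psi_k(\xi)\le G_{k+1}+C_*\delta\|\xi\|^2+r_k\qquad\text{whenever }\|\xi\|\le2,
\end{equation}
where the numbers $r_k\ge0$ do not depend on $\xi$ and $\sum_kr_k\to0$ as $\delta\to0$.

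In this step, integrals without limits are over $I_k$. Let $X_k=\hat x_{t_k}+\xi$, and let $v$ attain the infimum in \eqref{dp} within $\delta^2$. For $f=b,\sigma,a,h$, write
\[
f^\circ_t=f(t,\bX_k,v_t,\alpha_{t_k}),\qquad f^\bullet_t=f(t,\bX_k,v_t,\alpha_t).
\]
Put $\xi_t=X_k-\hat x_t$. Let $S_t$ be the matrix of Step 1 for $(\bxi_t,v_t)$, and let $S'_t=\e[S_t\,|\,\F_{t_k}]$. Define
\[
\zeta_t=\xi_t+\int_{t_k}^tb^\circ_s\,ds+\int_{t_k}^tS'_s\,dw_s,\qquad\mathcal E=\e\int|v_t-\hat u_t|^2dt.
\]
Then $\zeta_{t_k}=\xi$, and $\mathcal E\le C$ by Proposition~\ref{pro:V}(a).

To keep track of errors, let $\bar q$ and $\bar\sigma$ be the step approximations of $\hat q$ and $\hat\sigma$, and put
\[
\kappa_k=\e\int(1+|\hat u|^2+|D|^2)dt,\qquad\nu_k=\e\int(|\hat q-\bar q|^2+|\hat\sigma-\bar\sigma|^2)dt,\qquad
\lambda=\sqrt\delta+\Big(\sum_j\nu_j\Big)^{1/2}.
\]
Then $\kappa_k\ge\delta$, $\sum_k\kappa_k\le C$, and $\lambda\to0$ as $\delta\to0$. We take $\delta$ so small that $\lambda\le1$, and set
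\[
\mathcal R=\lambda(\kappa_k+\mathcal E)+\nu_k/\lambda.
\]
By (A.1), \eqref{S1} and the bound $\|\hat x_t-\hat x_{t_k}\|^2\le C\kappa_k$,
\begin{equation}\label{err1}
\int\|\xi_t\|^2dt\le2\delta\|\xi\|^2+C\delta\kappa_k,\qquad
\e\int|S|^2dt+\sup_{t\in I_k}\|\zeta_t-\xi_t\|^2\le C(\kappa_k+\mathcal E).
\end{equation}
The pair $(X_k,v_t)$ is $\F_{t_k}$-measurable, and $\mathbb P(\alpha_t\ne\alpha_{t_k}\,|\,\F_{t_k})\le C\delta$. Hence
\begin{equation}\label{err2}
\e\int\big(|h^\circ-h^\bullet|+|a^\circ-a^\bullet|+|b^\circ-b^\bullet|^2\big)dt\le C\delta(\kappa_k+\mathcal E).
\end{equation}
Also $\e[\bar q_t\cdot(S'_t-S_t)]=0$ and $\sup_t\|\hat p_t\|\le C$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{err3}
\Big|\e\int\hat q\cdot(S'-S)dt\Big|+\Big|\e\int D_t\cdot(\zeta_t-\xi_t)dt\Big|+\Big|\e\int\hat p\cdot(b^\circ-b^\bullet)dt\Big|\le C\mathcal R.
\end{equation}

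We now make three estimates. First apply \eqref{dual} to $\zeta$. By \eqref{err2} and \eqref{err3}, we may replace $(h^\circ,b^\circ,S',\zeta_t)$ by $(h^\bullet,b^\bullet,S,\xi_t)$ in the resulting integral, at a cost $C\mathcal R$. Then \eqref{fub}, \eqref{S2}, Young's inequality and \eqref{err1} give
\begin{equation}\label{est1}
\e\int(h^\circ-\hat h)dt+\e[\hat p_{t_{k+1}}\cdot\zeta_{t_{k+1}}-\hat p_{t_k}\cdot\xi]
\ge\tfrac12\eps c\,\mathcal E-C_\eps(\delta\|\xi\|^2+\mathcal R).
\end{equation}
Second, $\|S'_t-\hat\sigma_t\|\le\|S_t-\hat\sigma_t\|+\|\hat\sigma_t-\bar\sigma_t\|$. With \eqref{S1}, \eqref{err1} and \eqref{err2}, this gives
\begin{equation}\label{est2}
\|\zeta_{t_{k+1}}\|^2-\|\xi\|^2=\e\int\big[2\zeta\cdot(b^\circ-\hat b)+|S'-\hat\sigma|^2\big]dt
\le C(\mathcal E+\delta\|\xi\|^2+\mathcal R).
\end{equation}
Third, apply Proposition~\ref{pro:V}(c) with $Y=X_k+\int b^\circ dt$, $S^0=\sigma^\circ$ and $S^1=S'$. By \eqref{err1} and $\mathcal E\le C$, the radius $\rho$ can be chosen independently of $\eps$, $K$, $k$ and $\delta$. Jensen's inequality gives $S'S'^*-a^\circ\le\e[SS^*-a^\circ\,|\,\F_{t_k}]$. Moreover, $A\le sI$ with $s\ge0$ implies $\tr A^+\le ns$. So \eqref{S3}, \eqref{err1}, \eqref{err2} and Young's inequality yield
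\begin{equation}\label{est3}
V_{k+1}(\hat x_{t_{k+1}}+\zeta_{t_{k+1}})-V_{k+1}(X_{k+1})\le C\eps^2\mathcal E+C_\eps(\delta\|\xi\|^2+\mathcal R).
\end{equation}

By the choice of $v$, we have $V_k(X_k)\ge\e\int h^\circ dt+V_{k+1}(X_{k+1})-\delta^2$. Together with \eqref{est1}--\eqref{est3}, this gives
\[
\Psi_{k+1}(\zeta_{t_{k+1}})-\Psi_k(\xi)\ge\big(\tfrac12\eps c-C\eps^2-CK-C_\eps\lambda\big)\mathcal E-C_\eps\delta\|\xi\|^2-r_k,
\]
where $r_k=C_\eps(\lambda\kappa_k+\nu_k/\lambda)+\delta^2$. Fix $\eps$ and then $K$ so that $C\eps^2+CK\le\eps c/4$. For small $\delta$, the coefficient of $\mathcal E$ is nonnegative. Since $\sum_kr_k\le C_\eps\lambda+T\delta$, the claim \eqref{step} follows.

\emph{Step 3: backward induction.} Convexity of $g$ gives $G_N=0$. By Proposition~\ref{pro:conv}, $\Psi_k(0)\ge-\eta$ for all $k$, where $0\le\eta\to0$ as $\delta\to0$. As $V_k$ is convex, for $0<\theta<1$ we have
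\[
\Psi_k(\theta\xi)\ge\theta\Psi_k(\xi)-(1-\theta)\eta+K\theta(1-\theta)\|\xi\|^2.
\]
If $\theta\|\xi\|\le2$, we can combine this with \eqref{step} to get
\[
\theta\Psi_k(\xi)\le G_{k+1}+r_k+(1-\theta)\eta+\theta\|\xi\|^2\big(C_*\delta\theta-K(1-\theta)\big).
\]
For $\|\xi\|\le2$, take $\theta=K/(K+C_*\delta)$, which makes the last term vanish. For $\|\xi\|>2$, take $\theta=1/\|\xi\|$. The right side is then nonpositive, provided that
\begin{equation}\label{proviso}
G_{k+1}+r_k+\eta+C_*\delta\le K.
\end{equation}
Thus \eqref{proviso} implies $G_k\le(1+C_*\delta/K)(G_{k+1}+r_k)+C_*\delta\eta/K$. As long as this recursion applies, it gives
\[
G_k\le e^{C_*T/K}\Big(\sum_jr_j+C_*T\eta/K\Big).
\]
The right side tends to $0$ with $\delta$. So, for small $\delta$, \eqref{proviso} holds at every stage, and $G_0\to0$.

Finally, $J(\hat u)-V_0(x(0))=\Psi_0(0)\le G_0$. By Proposition~\ref{pro:conv}, $\limsup_{\delta\to0}V_0(x(0))\le J(u)$ for every admissible $u$. Hence $J(\hat u)\le J(u)$. \qed

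\begin{rem}
In the scalar model of \citet{Tai}, the conditions on $\sigma$ in (A.2) and (A.6) hold if $\phi$ is convex and $\sigma(t,x,y,v)$ is nonnegative, convex in $(x,y,v)$ and nondecreasing in $y$. For example,
\[
\big(\sqrt{1+x^2}+\e\sqrt{1+X^2}+\sqrt{1+v^2}\,\big)\,r(i),\qquad r>0,
\]
satisfies all our conditions on $\sigma$ when $\U$ is bounded. Part (b) requires no knowledge of the sign of $\hat q$. In any dimension, the condition on $\sigma$ in (A.2) holds whenever $a$ is a polynomial of degree at most two in $(x,\e X,v)$, because the square root of a nonnegative quadratic polynomial is convex.
\end{rem}

\begin{rem}\label{rem:choi}
Under (A.1)--(A.6), the Hamiltonian can be nonconvex along the optimal adjoint processes for every smooth choice of the square root of $a$. With indices modulo $3$, let
\[
F(x,e)=\sum_{j=1}^3\big(x_j^2e_j^2+x_j^2e_{j+1}^2-2x_jx_{j+1}e_je_{j+1}\big).
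\]
This form is nonnegative, is not a sum of squares, and spans an extreme ray of the cone of nonnegative biquadratic forms \citep{CL}. Define $a$ by $e^*a(x)e=|e|^2+F(x,e)$. Let $\sigma$ be any $C^2$ function with bounded derivative and $\sigma\sigma^*=a$, for instance $a^{1/2}$. Differentiating twice in a direction $z$ gives
\[
F(z,e)=|\partial_z\sigma^*e|^2+(\sigma^*e)\cdot(\partial_z^2\sigma^*e).
\]
At a point $y$ with $\sigma_x(y)\ne0$, the first term is a nonzero sum of squares of bilinear forms in $(z,e)$. By extremality it cannot lie below $F$. So the second term is negative for some $z$ and $e$.

Now take $\U=\R^3$, $b=v$, $h=|v|^2/2$ and $g=(e\cdot x)^2/2$. A Riccati equation gives the optimal adjoint processes $\hat p_t=P_t\hat x_t$ and $\hat q_t=P_t\sigma(\hat x_t)$, with $P$ continuous and $P_T=ee^*$. Hence $\partial_z^2\hat H<0$ when $(t,\hat x_t)$ is near $(T,y)$, which has positive probability because $a\ge I$. The same holds for the minimum of $H$ over $v$.
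\end{rem}

\section{Necessary conditions and sharpness}\label{sec:nec}

We first show that the conditions of Theorem~\ref{thm:main} exclude no optimal control. This follows from an inequality for $\hat q$.

\begin{pro}\label{pro:q}
Assume (A.1)--(A.5), and let $\hat u$ be optimal. There is $L$ such that every square integrable predictable process $S$ with values in $\R^{n\times m}$ satisfies
\[
\e\int_0^T\hat q\cdot(S-\hat\sigma)\,dt\le L\,\e\int_0^T\tr\big[(SS^*-\hat a)^+\big]dt.
\]
\end{pro}

\begin{thm}\label{thm:nec}
Under (A.1)--(A.5), an admissible control is optimal for Problem~\ref{prob} if and only if it satisfies \eqref{stat} and \eqref{align}. Under (A.1)--(A.6), it is optimal if and only if it satisfies \eqref{min}.
\end{thm}

Next we show that (A.2) is exactly the right hypothesis for systems with additive control.

\begin{thm}\label{thm:sharp}
Let $\U=\R^n$, $b=\beta(x,i)+v$ and $\sigma=\sigma(x,i)$. Assume that $\beta$ and $\sigma$ have bounded continuous derivatives and that $a_x$ is Lipschitz. The following are equivalent.
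\begin{enumerate}
\item[(i)] For every horizon, all initial data, and all costs $h,g$ satisfying (A.1), (A.3) and (A.4), every admissible control satisfying \eqref{min} is optimal.
\item[(ii)] For every $i\in\mathbb S$, the function $\beta(\cdot,i)$ is affine, and $|\sigma(\cdot,i)^*e|$ is convex for every $e\in\R^n$.
\end{enumerate}
\end{thm}

The proofs are in Appendix 2. The costs used to deduce (ii) from (i) depend on the law only through its mean, and the deduction applies to uniformly elliptic $\sigma$ as well.

\section{Concluding remark}\label{sec:conc}

We have replaced convexity of the Hamiltonian by convexity of the directional volatilities, for problems with affine drift and convex costs. We do not know whether (A.6), or the strong convexity in (A.4), can be dropped from Theorem~\ref{thm:main}(b). Sharpness has been proved only for the systems of Theorem~\ref{thm:sharp}. As in \citet{Tai}, the chain is private to the agent. We have not treated a chain common to all agents, nor the approximate Nash equilibria discussed in that paper.

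\section*{Appendix 1: proofs for the Euler scheme}

{\bf Proof of Proposition~\ref{pro:gauss}:} Put $A_0=(1-\theta)^2\Sigma_0$ and $A_1=\theta^2\Sigma_1$. Let $\mathcal C$ be the compact convex set of matrices $B$ for which
\[
\Gamma=\begin{pmatrix}A_0&B\\B^*&A_1\end{pmatrix}\ge0.
\]
It suffices to find $B\in\mathcal C$ with $\Sigma\le A_0+A_1+B+B^*$. Indeed, the solution of least norm is then a Borel function of the data, and we take $(1-\theta)P_0$ and $\theta P_1$ to be the two block rows of $\Gamma^{1/2}$. By adding a small multiple of $I$ and using compactness, we may assume that $A_0$ and $A_1$ are positive definite.

Suppose that no such $B$ exists. Separation gives $Q\ge0$ with
\[
\tr(Q\Sigma)>\max_{B\in\mathcal C}\tr\big(Q(A_0+A_1+B+B^*)\big).
\]
The inequality is strict, so we may take $Q$ positive definite. Multiplying all matrices by $Q^{1/2}$ on both sides, we may take $Q=I$. Let $\Theta$ be the positive definite solution of $\Theta A_0\Theta=A_1$. As in \citet{FC}, we compute in an orthonormal eigenbasis $(e_j)$ of $\Theta$, with eigenvalues $s_j$. The matrix $B=A_0\Theta$ belongs to $\mathcal C$, and
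\[
\tr(A_0+A_1+B+B^*)=\sum_j(1+s_j)^2e_j^*A_0e_j=\sum_j\Big(\sqrt{e_j^*A_0e_j}+\sqrt{e_j^*A_1e_j}\Big)^2\ge\tr\Sigma.
\]
This is a contradiction. \qed

\medskip
\noindent{\bf Proof of Proposition~\ref{pro:V}:} Let $J_k^\delta(X,v)$ be the total cost of the scheme \eqref{euler} started from $X_k=X$. Iterating \eqref{dp} gives $V_k(X)=\inf_vJ_k^\delta(X,v)$.

\emph{Step 1: bounds.} By (A.3), $h\ge-C(1+|\bx|+|v|)$ and $g\ge-C(1+|\bx|)$. By (A.4), $h\ge\frac c2|v|^2-C(1+|\bx|^2)$. A convex combination of the two bounds on $h$ and Young's inequality give
\[
h\ge\theta\big(\tfrac c4|v|^2-C|\bx|^2\big)-C/\theta,\qquad0<\theta\le1.
\]
From \eqref{euler},
\[
\|X_{k+1}\|^2\le(1+C\delta)\|X_k\|^2+C\delta+C_1\e\int_{I_k}|v|^2dt.
\]
Put $\gamma_k=\gamma e^{-C_2t_k}$ and take $\theta=8C_1\gamma_{k+1}/c$. If $C_2$ is large enough, then for every small $\gamma>0$ there are $c_\gamma,C_\gamma>0$ with
\begin{equation}\label{lyap}
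\e\int_{I_k}h\,dt\ge\gamma_{k+1}\|X_{k+1}\|^2-\gamma_k\|X_k\|^2+c_\gamma\e\int_{I_k}|v|^2dt-C_\gamma\delta.
\end{equation}
Summing, and using the constant control $v_0$ for an upper bound, we obtain
\begin{equation}\label{coerc}
J_k^\delta(X,v)\ge c_\gamma\e\int_{t_k}^T|v|^2dt-\gamma_k\|X\|^2-C'_\gamma,\qquad V_k(X)\le C(1+\|X\|^2).
\end{equation}
So $V_k$ is bounded on bounded sets, uniformly in $k$ and $\delta$.

Fix $\gamma$, and put $\Phi_k(X)=V_k(X)+\gamma_k\|X\|^2-(C_\gamma+2)t_k$. By \eqref{coerc} with $\gamma/2$ in place of $\gamma$, we have $\Phi_k(X)\ge\frac12\gamma_k\|X\|^2-C$. If $v$ attains the infimum in \eqref{dp} within $\delta$, then \eqref{lyap} gives
\begin{equation}\label{inv}
\Phi_{k+1}(X_{k+1})+c_\gamma\e\int_{I_k}|v|^2dt\le\Phi_k(X_k)-\delta.
\end{equation}
This proves (a).

\emph{Step 2: convexity.} The function $V_N$ is convex. Suppose that $V_{k+1}$ is convex. For an $\F_{t_k}$-measurable vector $Y$ and matrix $\Sigma\ge0$, put $Q_k(Y,\Sigma)=V_{k+1}(Y+\Sigma^{1/2}Z)$, where $Z$ is a newly adjoined standard Gaussian vector. By invariance in law,
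\[
V_{k+1}\Big(Y+\int_{I_k}S\,dw\Big)=Q_k\Big(Y,\int_{I_k}SS^*dt\Big)
\]
for $\F_{t_k}$-measurable $S$. If $Z'$ is a further independent standard Gaussian vector, then
\begin{equation}\label{sym}
Q_k(Y,\Sigma+\Sigma')=\frac12\sum_\pm V_{k+1}\big(Y+\Sigma^{1/2}Z\pm\Sigma'^{1/2}Z'\big).
\end{equation}
By convexity of $V_{k+1}$, this shows that $Q_k$ is nondecreasing in $\Sigma$.

Take two pairs $(X^0,v^0)$ and $(X^1,v^1)$ on a common enlargement, and let $(X^\theta,v^\theta)$ be their convex combination. For $j=0,1,\theta$, put $Y^j=X^j+\int_{I_k}b\,dt$ and $\Sigma_j=\int_{I_k}a\,dt$, with coefficients evaluated at $(t,\bX^j,v^j_t,\alpha_{t_k})$. By (A.2) and Minkowski's inequality, Proposition~\ref{pro:gauss} applies to $\Sigma_0,\Sigma_1,\Sigma_\theta$. With $Z$ of dimension $2n$, we get
\[
Q_k(Y^\theta,\Sigma_\theta)\le V_{k+1}(Y^\theta+P_\theta Z)\le(1-\theta)Q_k(Y^0,\Sigma_0)+\theta Q_k(Y^1,\Sigma_1).
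\]
Add the convex running cost and take the infimum over $v^0$ and $v^1$. This shows that $V_k$ is convex. Being bounded on bounded sets, it is also Lipschitz on bounded sets.

\emph{Step 3: second differences.} Monotonicity gives $Q_k(Y,\Sigma_1)\le Q_k(Y,\Sigma_0+(\Sigma_1-\Sigma_0)^+)$. Put $Y_0=Y+\Sigma_0^{1/2}Z$ and $Z^+=((\Sigma_1-\Sigma_0)^+)^{1/2}Z'$. Then \eqref{sym} yields
\begin{equation}\label{noise}
Q_k(Y,\Sigma_1)-Q_k(Y,\Sigma_0)\le\frac12\sum_\pm V_{k+1}(Y_0\pm Z^+)-V_{k+1}(Y_0),
\end{equation}
and $\|Z^+\|^2=\e\tr[(\Sigma_1-\Sigma_0)^+]\le\e\tr\Sigma_1$. So (c) follows from (b), with a larger radius.

For (b), let $\mathcal O_k=\{\Phi_k<\rho'\}$, with $\rho'$ so large that these sets contain the ball of radius $2\rho$. They are open, convex, and bounded uniformly in $k$ and $\delta$. We show by backward induction that
\begin{equation}\label{sc}
\tfrac12V_k(X+\xi)+\tfrac12V_k(X-\xi)\le V_k(X)+\ell_k\|\xi\|^2\qquad\text{if }X\pm\xi\in\mathcal O_k,
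\end{equation}
where $\ell_N=C$, $\ell_k=(1+C\delta)\ell_{k+1}+C\delta$, and $C$ depends only on $\rho'$ and the data. The numbers $\ell_k$ are then bounded uniformly in $k$ and $\delta$, which proves (b).

The case $k=N$ follows from (A.4). For the induction step, it suffices to treat small $\xi$ at each $X\in\mathcal O_k$. Indeed, a continuous function on an interval is concave if its small symmetric second differences are nonpositive at every point.

Let $v$ attain the infimum in \eqref{dp} at $X$ within $\eta\le\delta$, and use the same $v$ from $X\pm\xi$. The resulting points $X^\pm_{k+1}$ satisfy
\[
\|X^\pm_{k+1}-X_{k+1}\|^2\le(1+C\delta)\|\xi\|^2.
\]
Since $b$ is affine, their midpoint has the same drift as $X_{k+1}$. Its diffusion coefficient is $S=(\sigma^++\sigma^-)/2$, where $\sigma^\pm$ are the coefficients at $\bX\pm\bxi$. By (A.5),
\[
SS^*\le\tfrac12(\sigma^+\sigma^{+*}+\sigma^-\sigma^{-*})\le a+C\big(|\xi|^2+(1+|X|^2)\|\xi\|^2\big)I.
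\]
So the vector $Z^+$ in \eqref{noise}, formed with $\Sigma_1=\int_{I_k}SS^*dt$ and $\Sigma_0=\int_{I_k}a\,dt$, satisfies $\|Z^+\|^2\le C\delta\|\xi\|^2$.

By \eqref{inv} and the Lipschitz continuity of $\Phi_{k+1}$ on bounded sets, the points $X^\pm_{k+1}$ and $Y_0\pm Z^+$ lie in $\mathcal O_{k+1}$ when $\|\xi\|$ is small, uniformly in $v$. Apply the induction hypothesis to both pairs of points, and use \eqref{noise}. This gives
\[
\tfrac12V_{k+1}(X^+_{k+1})+\tfrac12V_{k+1}(X^-_{k+1})\le V_{k+1}(X_{k+1})+(1+C\delta)\ell_{k+1}\|\xi\|^2.
\]
By (A.4), the running cost contributes at most $C\delta\|\xi\|^2$ to the second difference. Letting $\eta\to0$ proves \eqref{sc}. \qed

\medskip
\noindent{\bf Proof of Proposition~\ref{pro:conv}:} Let $v$ be a grid control. Let $x$ and $(X_j)$ be the true state and the scheme, both started from $X$ at $t_k$, and put $\Xi=1+\|X\|^2+\e\int_{t_k}^T|v|^2dt$. By (A.1),
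\[
\sum_j\int_{I_j}\|x_t-x_{t_j}\|^2dt+\sum_j\e\int_{I_j}\mathbf 1_{\{\alpha_t\ne\alpha_{t_j}\}}\big(1+|\bX_j|^2+|v_t|^2\big)dt\le C\delta\Xi.
\]
For the second sum we have conditioned on $\F_{t_j}$. Gronwall's lemma gives $\max_j\|x_{t_j}-X_j\|^2\le C\delta\Xi$. The derivatives of $h$ and $g$ have linear growth, so
\begin{equation}\label{eulererr}
|J_{t_k}(X,v)-J_k^\delta(X,v)|\le C\sqrt\delta\,\Xi.
\end{equation}
For the first assertion, take $v=\bar u$, which is $\U$-valued because $\U$ is closed and convex, and use the local Lipschitz continuity of $J_{t_k}$.

Now let $u$ be optimal, and let $v$ minimize $J_k^\delta(x_{t_k},\cdot)$ within $\delta$. By \eqref{coerc}, $\Xi\le C$. The control that equals $u$ up to $t_k$ and $v$ afterwards is admissible. Hence \eqref{eulererr} gives
\[
J_{t_k}(x_{t_k},u)\le J_{t_k}(x_{t_k},v)\le V_k(x_{t_k})+C\sqrt\delta.
\]
With the first assertion, this proves the second. \qed

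\section*{Appendix 2: proofs for Section~\ref{sec:nec}}

{\bf Proof of Proposition~\ref{pro:q}:} Let $t$ be a dyadic multiple of $T$. For small $\delta$ it is a grid point, and we write $V^\delta_t$ for the corresponding function $V_k$. Let $X$ be square integrable and $\F_t$-measurable on an enlargement, and put $\xi=X-\hat x_t$. By convexity,
\[
V_t^\delta(X)-V_t^\delta(\hat x_t)\ge\eps^{-1}\big(V_t^\delta(\hat x_t)-V_t^\delta(\hat x_t-\eps\xi)\big).
\]
Let $\delta\to0$ using Proposition~\ref{pro:conv}, and then let $\eps\downarrow0$ using \eqref{var}. We obtain
\begin{equation}\label{subgrad}
\e[\hat p_t\cdot(X-\hat x_t)]\le\liminf_{\delta\to0}\big(V_t^\delta(X)-V_t^\delta(\hat x_t)\big).
\end{equation}

Now fix one grid. Let $\bar S$ and $\bar\sigma$ be the step approximations of $S$ and $\hat\sigma$ on it, and let $(s,t]$ be one of its intervals. Adjoin a standard Gaussian vector $Z$, and put
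\[
\Delta w=w_t-w_s,\qquad Z^\pm=\big((t-s)(\bar S\bar S^*-\bar\sigma\bar\sigma^*)^\pm\big)^{1/2}Z,\qquad
\varrho=\hat x_t-\hat x_s-\bar\sigma\Delta w.
\]
Given $\alpha_t$ and the original $\F_s$, the vectors $\bar S\Delta w+Z^-$ and $\bar\sigma\Delta w+Z^+$ are centred Gaussian with the same covariance. By transfer, there is an $\F_t$-measurable $\varrho'$ with
\[
(\hat x_s,\hat p_s,\alpha_t,\bar S\Delta w+Z^-,\varrho')\sim(\hat x_s,\hat p_s,\alpha_t,\bar\sigma\Delta w+Z^+,\varrho).
\]
Put $X=\hat x_s+\bar S\Delta w+Z^-+\varrho'$. Then $(X,\alpha_t)\sim(\hat x_t\pm Z^+,\alpha_t)$ for either sign. If the fixed grid is fine enough, then $\|Z^+\|\le1$ on each of its intervals. So \eqref{subgrad} and Proposition~\ref{pro:V}(b) give
\[
\e[\hat p_t\cdot(X-\hat x_t)]\le L\|Z^+\|^2,
\]
with $L$ independent of $S$ and of the grid. Since $\e[\hat p_t\cdot Z^-]=0$ and $\e[\hat p_s\cdot(\varrho'-\varrho)]=0$, it follows that
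\[
\e[\hat p_t\cdot(\bar S-\bar\sigma)\Delta w]\le L\,\e\int_s^t\tr\big[(\bar S\bar S^*-\bar\sigma\bar\sigma^*)^+\big]dt'+2\|\hat p_t-\hat p_s\|\,\|\varrho\|.
\]
Sum over the intervals. By \eqref{dual}, the left sides add up to $\e\int_0^T\hat q\cdot(\bar S-\bar\sigma)dt$, with an error of the order of the square root of the mesh. The sum of the terms $\|\hat p_t-\hat p_s\|^2$ is bounded, and the sum of the terms $\|\varrho\|^2$ tends to $0$ with the mesh. Refining the grid proves the proposition. \qed

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:nec}:} Sufficiency is Theorem~\ref{thm:main}. Let $\hat u$ be optimal. Then \eqref{var} gives \eqref{stat}. In Proposition~\ref{pro:q}, take $S=\hat\sigma O$, where $O$ attains the maximum in \eqref{polar} for $(\hat\sigma,\hat q)$. We get
\[
\e\int_0^T\big(|\hat\sigma^*\hat q|_1-\hat q\cdot\hat\sigma\big)dt\le0,
\]
which is \eqref{align}.

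Assume also (A.6). For an admissible $u$ on the same basis, put $R=\sigma(\hat\bx,u)-\hat\sigma-\hat\sigma_v(u-\hat u)$ and $S=\hat\sigma-\eps R$. By (A.6) with $v'=\hat u$, we have $SS^*-\hat a\le\eps^2RR^*$. Apply Proposition~\ref{pro:q}, divide by $\eps$ and let $\eps\downarrow0$. This gives $\e\int_0^T\hat q\cdot R\,dt\ge0$. As $h$ is convex and $b$ is affine,
\[
\e\int_0^T\big(H(\hat\bx,u)-\hat H\big)dt\ge\e\int_0^T\big(\hat H_v\cdot(u-\hat u)+\hat q\cdot R\big)dt\ge0.
\]
Take $u$ equal to a constant $v$ on an arbitrary predictable set and to $\hat u$ elsewhere. Letting $v$ run through a countable dense subset of $\U$ yields \eqref{min}. \qed

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:sharp}:} Theorem~\ref{thm:main}(b) shows that (ii) implies (i). Assume (i). Fix $y,z,e\in\R^n$ and $i\in\mathbb S$, and take $x(0)=y$, $i_0=i$ and $T\le1$. For $0<\tau<T/2$, define
\[
x_t^\pm=y\pm z\min(t/\tau,1)+\int_0^t\sigma(x_s^\pm,\alpha_{s-})\,dw_s,\qquad
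u^\pm_t=\pm\frac z\tau\mathbf 1_{\{t\le\tau\}}-\beta(x_t^\pm,\alpha_{t-}).
\]
Then $x^\pm$ is the state of $u^\pm$. Moreover, $\e x_t^++\e x_t^-=2y$ and $\|x^\pm_t-\e x^\pm_t\|\le C\sqrt t$. Write $\langle x\rangle=(\tau^2+|x|^2)^{1/2}$.

\emph{Step 1: a midpoint inequality.} Consider costs of the form
\[
h=c(t)|v|^2+e_0\cdot v+h_0(t,x,\e X),\qquad g=g_0(x,\e X).
\]
Here $c$ is a positive step function, $e_0\in\R^n$, and $h_0,g_0$ are convex in $(x,\e X)$ with bounded Lipschitz derivatives. Also $h_0$ is a step function of $t$. We claim that for every $\lambda>0$ some admissible $\hat u$ satisfies
\begin{equation}\label{mid}
J(\hat u)+2\lambda\int_0^T|\e\hat x_t-y|^2dt\le\tfrac12J(u^+)+\tfrac12J(u^-).
\end{equation}

First, the penalized cost $J(u)+\lambda\int_0^T|\e x_t-y|^2dt$ has a minimizer. Along a minimizing sequence, $\e\int_0^T|u|^2dt$ and $\e\sup_t|x_t|^2$ are bounded. Hence, with $A_t=\int_0^tu_sds$, the laws of $(x,A,w,\alpha)$ are tight. Take a weak limit, with the augmented filtration that it generates. The conditional laws in the definition of a basis pass to the limit. So does the state equation, by the convergence theorem for stochastic integrals \citep[Theorem 2.2]{KP}. By lower semicontinuity, the limit $A$ is absolutely continuous, and $\e\int_0^Tc(t)|\dot A_t|^2dt$ does not increase in the limit. The other terms converge by uniform integrability. Thus a predictable version $\hat u$ of $\dot A$ is a minimizer.

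By \eqref{var}, $\hat u$ satisfies \eqref{stat} for the penalized cost. Its adjoint equation is the same as for the cost
\[
J(u)+2\lambda\int_0^T(\e\hat x_t-y)\cdot(\e x_t-y)\,dt,
\]
in which $\e\hat x_t$ is a fixed function of time. This cost satisfies (A.1), (A.3) and (A.4). Its Hamiltonian is convex in $v$, so \eqref{min} holds. By (i), $\hat u$ is optimal for it. Comparing with $u^+$ and $u^-$ and averaging gives \eqref{mid}.

\emph{Step 2: the drift is affine.} Let $\kappa$ be $|e|$ times a Lipschitz constant of $\beta$, and take
\[
h=\tau^2|v|^2+e\cdot v+\kappa\langle x-\e X\rangle,\qquad g=-e\cdot(x-y).
\]
By the state equation,
\begin{align*}
J(u)&=\e\int_0^T\big[\tau^2|u_t|^2-e\cdot\beta(x_t,\alpha_t)+\kappa\langle x_t-\e x_t\rangle\big]dt\\
&\ge-\int_0^T\big[e\cdot\e\beta(y,\alpha_t)+\kappa|\e x_t-y|\big]dt.
\end{align*}
So the left side of \eqref{mid} is at least $-\int_0^Te\cdot\e\beta(y,\alpha_t)dt-T\kappa^2/(8\lambda)$. Let $\lambda\to\infty$ and then $\tau\to0$. Since $\mathbb P(\alpha_t\ne i)\le Ct$, we obtain
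\[
-T\,e\cdot\beta(y,i)\le-\tfrac T2\,e\cdot\big(\beta(y+z,i)+\beta(y-z,i)\big)+CT^{3/2}.
\]
Divide by $T$ and let $T\to0$. As $y,z,e$ are arbitrary and $\beta$ is continuous, $\beta(\cdot,i)$ is affine.

\emph{Step 3: the directional volatilities are convex.} The affine change of control $v'=v+\beta(x,i)$ preserves (A.1), (A.3) and (A.4). It also preserves \eqref{adj} together with \eqref{min}, because $\hat H_v=0$ when $\U=\R^n$. So we may assume $\beta=0$. Take $\lambda=\tau^{-2}$ and
\[
h=\big(\tau^2\mathbf 1_{\{t\le\tau\}}+\tau^{-2}\mathbf 1_{\{t>\tau\}}\big)|v|^2+\tau^{-5/4}\mathbf 1_{\{\tau\le t\le2\tau\}}\langle x-\e X\rangle,\qquad
g=\langle e\cdot(x-\e X)\rangle.
\]
Let $x^y$ be the uncontrolled state started at $y$, and put $F_T(y)=\e|e\cdot(x_T^y-y)|$. The running cost of $u^\pm$ is $O(\tau^{1/4})$, so $J(u^\pm)\to F_T(y\pm z)$ as $\tau\to0$.

All terms on the left of \eqref{mid} are nonnegative, so each of them stays bounded. Consequently
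\[
\e\int_\tau^T|\hat u_t|^2dt\le C\tau^2,\qquad\frac1\tau\int_\tau^{2\tau}\e|\hat x_t-y|\,dt\le C\tau^{1/4}.
\]
Construct $x^y$ on the basis of $\hat u$, and choose $s\in[\tau,2\tau]$ with $\e|\hat x_s-x^y_s|\le C\tau^{1/4}$. The stability estimate
\[
\e\big[|\hat x_T-x_T^y|^2\,\big|\,\F_s\big]\le C|\hat x_s-x_s^y|^2+C\,\e\Big[\int_s^T|\hat u_t|^2dt\,\Big|\,\F_s\Big]
\]
gives $\e|\hat x_T-x_T^y|\le C\tau^{1/4}$. Hence $\liminf_{\tau\to0}J(\hat u)\ge F_T(y)$, and \eqref{mid} yields
\[
F_T(y)\le\tfrac12F_T(y+z)+\tfrac12F_T(y-z).
\]
Finally, $\|x_T^y-y-\sigma(y,i)w_T\|\le CT$. Therefore $F_T(y)/\sqrt T\to\sqrt{2/\pi}\,|\sigma(y,i)^*e|$ as $T\to0$. The continuous function $|\sigma(\cdot,i)^*e|$ is thus midpoint convex, and hence convex. \qed

\end{document}
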